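# On Noisy Decision Trees for Read-Once Formulas over a Finite Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of evaluating a read-once formula with constant error probability, when each query to an input bit is answered wrongly with a fixed probability. The gates come from an arbitrary finite basis of operations on a finite set, and the depth is unrestricted. We show that two decidable conditions divide all bases into three classes. If the basis can count cyclically, the hardest formulas on $n$ bits need $\Theta(n\log n)$ queries. If it cannot, but can count to two in a way that can be iterated, the number of queries lies between $\Omega(n\log n/\log\log n)$ and $o(n\log n)$. For every other basis, $O(n(\log\log n)^3)$ queries suffice. The middle class contains infinitely many different growth rates.

## 1 Introduction

This paper concerns the price of reliability for a function that is built from small parts, when its input can be read only through a faulty channel. We work with noisy Boolean decision trees.

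A decision tree queries input bits one at a time, and its cost is its depth. In the noisy model each answer is correct with a fixed probability $p$, $1/2<p<1$, independently of the others. On every input, the tree must reach the right output with probability at least $2/3$. Reading each bit $O(\log n)$ times computes any function on $n$ bits with $O(n\log n)$ queries.

Feige, Raghavan, Peleg and Upfal [1] showed that the logarithm is needed for parity and majority, but not for OR. Kenyon and King [2] reduced it to $O(\log(k+1))$ for every $k$-DNF and $k$-CNF. They ended with an OR of $\sqrt n$ ANDs, which has only large minterms and maxterms and yet takes $O(n)$ queries, and concluded that criteria other than clause size are needed. Their argument for this example loses a constant factor at each level of the formula. Here we give criteria for read-once formulas of any depth, over any finite basis.

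A *basis* $B$ is a finite set of operations on a finite set $Q$. A *formula* is a tree of gates from $B$. Each leaf is a constant from $Q$ or a *variable*, that is, a bit which selects one of two given elements of $Q$. No variable occurs twice. Let $N_B(n)$ be the largest noisy depth needed to evaluate a formula with at most $n$ variables.

We also use formulas with *holes*, which are leaves left open to receive an element of $Q$. A *link* is a pair $(\alpha,\beta)$ of maps $Q\to Q$ computed by one formula with one hole, under two settings of its variables. The link is *neutral* if $\alpha^2=\alpha$ and $\beta=\alpha\beta\alpha$. In a chain of copies of a neutral link, only the number of $\beta$'s matters.

- $B$ *counts cyclically* if some neutral link has $\beta^{m+1}\ne\beta^m$ for all $m\ge1$.
- $B$ *counts to two* if there are $a\ne b$ and $s$ in $Q$, and variable-free formulas $c$ with two holes and $\gamma$ with one hole, such that $(\alpha,\beta)=(c(a,\cdot),c(b,\cdot))$ is neutral, $\gamma\beta(s)=a$ and $\gamma\beta^2(s)=b$.

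The links form a finite set generated from the gates by composition, and so do the functions of one or two holes. Both conditions are therefore decidable. We write $\log^{(j)}$ for the $j$-fold iterated binary logarithm. Constants may depend on $B$ and $p$.

**Theorem 1** *Let $B$ be a finite basis.*

1. *If $B$ counts cyclically, then $N_B(n)=\Theta(n\log n)$.*
2. *If $B$ counts to two but not cyclically, then $N_B(n)=\Omega(n\log n/\log\log n)$, and $N_B(n)=O(n\log n/\log^{(j)}n)$ for some $j$ depending on $B$.*
3. *If $B$ counts in neither way, then $N_B(n)=O(n(\log\log n)^3)$.*

Thus cyclic counting is the only cause of a full logarithmic blowup, and no basis has a blowup such as $\sqrt{\log n}$. The iterated logarithm in the second case cannot be avoided.

**Theorem 2** *For every $j\ge1$ there is a basis in the second class, consisting of two monotone operations on $\{0,\dots,j+2\}$, with $N_B(n)=\Omega(n\log n/\log^{(j)}n)$. Hence the second class contains infinitely many growth rates.*

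For example, the operations $\min(a+b,2)$ and $\max(a-1,0)$ on $\{0,1,2\}$ form a basis of the second class. They express the function "at least two inputs are 1", which is a monotone 2-DNF. Our lower bound shows that read-once compositions of this function already cost almost the whole logarithm. On the other hand, min and max on a finite ordered set lie in the third class, since every map they compute with one hole is idempotent.

Recall that a Boolean gate is *unate* if it is nondecreasing or nonincreasing in each argument.

**Corollary 1** *Let $Q=\{0,1\}$. If some gate of $B$ is not unate, then $N_B(n)=\Theta(n\log n)$. Otherwise $N_B(n)=O(n(\log\log n)^3)$.*

**Corollary 2** *Fix a regular language of ranked trees. Consider deciding membership for a tree that is known except at $n$ leaves, each of which carries one of two given letters. The worst-case noisy depth obeys the bounds of one of the three cases of Theorem 1.*

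General lower bounds in this model were given by Reischuk and Schmeltz [3], Evans and Pippenger [4], and Gu, Li and Xu [5, 6]. The last of these papers derives a lower bound from any dense subgraph of the sensitivity graph, and we obtain our lower bounds by constructing such subgraphs. Our algorithm works in the opposite direction. It turns information about single changes of the input into a tree that survives many simultaneous errors.

Newman [7] treated linear-size formulas of bounded depth in connection with noisy broadcast. Ben-David, Göös, Kothari and Watson [8] related noisy queries to error reduction in composed algorithms. We cut formulas into balanced pieces in the manner of Brent [9]. The absence of cyclic counting is a tree version of the aperiodicity conditions of Schützenberger [10] and of Barrington, Compton, Straubing and Thérien [11].

## 2 Definitions and the Algorithm

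In Sections 2–4 we fix a basis that does not count cyclically, and a formula with at least one and at most $n$ variables. We assume that $n$ is large. Let $r\ge2$ bound the fan-in of the gates.

### 2.1 Pieces

A *piece* is a subformula, or a subformula from which one smaller subformula has been removed, leaving a hole. Its *value* under an assignment is an element of $Q$ in the first case and a map $Q\to Q$ in the second. A piece has at most $\nu=|Q|^{|Q|}$ values. Its *weight* $w(u)$ is its number of variables.

Let $L$ be the constant of Lemma 5 below, and put

$$\lambda=1-\frac1{2r},\qquad m_0=(2r)^{2L},\qquad \Delta=2L+r+1 .$$

A piece is *large* if its weight is at least $m_0$.

**Lemma 1** *A piece $u$ of weight at least 2 can be split into at most $\Delta$ pieces, its children, with weights between 1 and $\lambda w(u)$. They partition its variables, and their values determine its value. If $u$ is large, then $L$ of the children are one-hole pieces of weight at least $w(u)/m_0$, each attached at the hole of the one before.*

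**Proof:** Weigh a node by the number of variables of $u$ below it. Start at the top node $p_0$ and always descend to a heaviest child. Let $p_{i+1}$ be the first node of weight at most $w(p_i)/2$. Then $w(p_{i+1})\ge w(p_i)/(2r)$.

Cut just above $p_1,\dots,p_{2L}$ if $u$ is large, and just above $p_1$ otherwise. This leaves a sequence of segments and a bottom part, all of weight at most $\lambda w(u)$. Each segment has weight at least $w(u)/m_0$.

At most one segment also contains the hole of $u$. In that segment, remove the gate at which the paths to the two holes part, leaving at most $r+1$ pieces. If $u$ is large, $L$ consecutive segments remain intact. Parts of weight 0 have constant values and are not counted as children. •

We call these $L$ segments the *ladder* of $u$. The value of $u$ depends on them only through the product of their values.

Let $h=\Theta(\log n)$ be the least integer with $\lambda^hn<1$. Splitting repeatedly gives a *hierarchy* with levels $0,\dots,h$. Level 0 is the whole formula, and a piece of weight 1 is passed to the next level as its own only child. All pieces on level $h$ have weight 1.

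### 2.2 Covers

Let $u$ be a piece of the hierarchy and $j$ a level below it. The pieces of level $j$ inside $u$ are called *positions*. A *state* gives each position one of its attainable values. It determines the values of all pieces between the positions and $u$.

A *cover of size $k$* for $(u,j)$ assigns to each state $y$ two sets of positions. The set $S(y)$ has total weight at most $w(u)/h^3$, and the set $R(y)$ has at most $k$ elements. They must satisfy:

**(C)** If $y$ and $y'$ differ only at position $v$ and give $u$ different values, then $v\in S(y)$ or $v\in R(y')$.

Think of $y$ as what we have observed and of $y'$ as the truth. We can afford to check $S(y)$, and the truth is exposed to only $k$ single errors that this check would miss. For a large OR of bits, we may take both sets to consist of the unique 1 in the state if there is exactly one, and to be empty otherwise.

**Proposition 1** *If every pair $(u,j)$ has a cover of size $k$, where $1\le k\le n$, then the formula has a noisy decision tree of depth $O(n\log(k\log n))$.*

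### 2.3 Algorithm

Let $\delta=1/(4\Delta^2kh^3)$. The procedure EVAL$(u)$ returns an assignment $y$ to the variables of $u$. A piece is *wrong* in $y$ if its value differs from its value under the true input, and *right* otherwise. We write $S_j(y)$ and $R_j(y)$ for the sets that the cover for $(u,j)$ assigns to the state induced by $y$.

If $u$ is on level $h$, EVAL$(u)$ returns the majority of $O(\log(1/\delta))$ queries, with error probability at most $\delta^2$. Otherwise it proceeds as follows.

Repeat:

- *Run EVAL on each child of $u$, and let $y$ be the union of the results.*
- *For every $j$, check each piece of $S_j(y)$. Whenever a piece other than $u$ is found wrong, check its parent. No piece is checked twice in one round.*

Until: *a round ends in which $u$ has not been found wrong.* Return $y$.

To *check* a piece $z\ne u$, run EVAL$(z)$ afresh $c_0h$ times and compare the most frequent value of $z$ with its value in $y$. To check $u$, find the values of its children in this way and combine them. Here $c_0$ is a large constant.

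## 3 Correctness and Cost

We first analyze an *ideal* algorithm, in which each check pays for its runs but is then told the true value. Fix the input, and let $\pi_u$ be the distribution of the output of EVAL$(u)$.

In the ideal algorithm, whether $u$ accepts $y$ is a function of $y$ alone. If $u$ is right in $y$, it accepts. Let $a_u$ be the probability that a round accepts.

Suppose $v$ is a proper descendant of $u$. Let $z$ range over the proper ancestors of $v$ up to $u$, and let $s$ range over the *side pieces*, the children of these ancestors that do not contain $v$. Unfolding the rejection sampling gives

$$\pi_u(y)=\pi_v(y|_v)\ \prod_s\pi_s(y|_s)\ \prod_z\frac{[z\text{ accepts }y|_z]}{a_z}\,. \tag{1}$$

**Lemma 2** *For every piece $u$ of the hierarchy, $\pi_u(u\text{ is wrong})\le\delta$.*

**Proof:** We use induction from level $h$ upward. By the hypothesis for the children, $a_u\ge1-\Delta\delta$, and the same holds below $u$.

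Suppose $u$ is wrong. Descend from $u$ to a wrong child for as long as there is exactly one. We stop at a piece $v$, the *source*, which is a wrong piece of level $h$ or has at least two wrong children. Under $\pi_v$, this property of $v$ has probability at most $\sigma=\Delta^2\delta^2$, because the children are independent before acceptance. In particular, $u$ is its own source with probability at most $\sigma$.

Now let $v\ne u$ be on level $j$. If $v$ is the source, all side pieces are right and the whole path from $v$ to $u$ is wrong. Since $y$ was accepted, $v\notin S_j(y)$. Let $y'$ be the state obtained by giving $v$ its true value. It makes $u$ right, so (C) gives $v\in R_j(y')$.

Let $E$ be the event that all side pieces are right and $v\in R_j(y')$. It depends only on the side pieces. Let $F$ be its probability under $\prod_s\pi_s$, and let $Z=\prod_za_z$. By (1),

$$\pi_u(v\text{ is the source})\le\sigma F/Z .$$

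If instead $E$ holds and $v$ is right, then every $z$ is right and accepts, and the state is $y'$ itself. Therefore

$$\pi_u\big(v\in R_j(y)\big)\ge(1-\delta)F/Z .$$

So $v$ is the source with probability at most $2\sigma\,\pi_u(v\in R_j(y))$. The sum over level $j$ is at most $2\sigma k$. Altogether, $u$ is wrong with probability at most $\sigma+2hk\sigma\le\delta$. •

**Lemma 3** *The ideal algorithm makes $O(n\log(1/\delta))$ queries in expectation.*

**Proof:** Suppose that EVAL$(z)$ has expected cost at most $\rho\,w(z)$ for all $z$ below $u$. By (1), a given proper descendant of $u$ is wrong in the assignment of one round with probability at most $\delta(1-\Delta\delta)^{-h}\le2\delta$.

A checked piece lies in some $S_j(y)$ or is the parent of a wrong piece. The expected total weight checked in a round is therefore at most $(h^{-2}+2\Delta\delta h)\,w(u)$, and checking costs at most $c_0h\rho$ per unit of weight. Hence a round costs at most $(1+O(1/h))\rho\,w(u)$. The expected number of rounds is at most $1/(1-\Delta\delta)$.

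Thus $\rho$ grows by a factor $1+O(1/h)$ on each of $h$ levels, starting from $O(\log(1/\delta))$. •

**Proof of Proposition 1:** Run the real and ideal algorithms on the same answers. They agree until the most frequent value in some check is not the true one. By Lemma 2, for large $c_0$ this has probability at most $n^{-3}$ per check.

Each check contains a query, and checks are nested at most $h$ deep. By Lemma 3 their expected number is $O(n\log^2n)$, so the two algorithms agree with probability $1-o(1)$. Stop the real algorithm at ten times the expected cost of the ideal one. Its error probability is at most $1/10+\delta+o(1)<1/3$. •

## 4 Limits on the Size of Covers

We construct covers by coding. Suppose that a change at $v$ turns $y$ into $y'$ and alters the value of $u$. We show that, unless $v$ lies in a light set $S(y)$, it can be recovered from $y'$ and a short description. We then let $R(y')$ consist of all positions that have such a description.

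### 4.1 Chains of links

We use a standard consequence of Ramsey's theorem. For each $m$, every long enough word over a finite semigroup has $m$ consecutive nonempty factors with the same idempotent product.

**Lemma 4** *If $(\alpha,\beta)$ is a neutral link and $\beta\ne\alpha$, then $\beta$ has a smaller image than $\alpha$.*

**Proof:** The image of $\beta$ is contained in that of $\alpha$. If they are equal, then $\beta=\beta\alpha$ permutes this image. Since $\beta^{m+1}=\beta^m$ for some $m$, the permutation is the identity. Hence $\beta=\beta\alpha=\alpha$. •

**Lemma 5** *There are constants $L$ and $g$ with the following property. Let $A_1,\dots,A_L$ be the sets of values of $L$ one-hole pieces. Each tuple in $A_1\times\dots\times A_L$ can be given a rank in $\{1,\dots,g\}$ and a critical index, so that every replacement of the critical entry that changes the product of the tuple lowers the rank.*

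**Proof:** Consider a game in which we name an index, and an opponent must replace that entry so as to change the product. We win if he cannot.

We show by induction on $s$ that there is an $L_s$ for which the following holds. By a bounded number of turns within any $L_s$ consecutive indices, we can either win or make their product have an image of size at most $|Q|-s$. For $s=0$, take $L_0=1$.

For the step, take many consecutive blocks of length $L_s$ and apply the hypothesis to each. Some three consecutive groups of blocks then have the same idempotent product $\alpha$, whose image has size at most $|Q|-s$. Name an index in the middle group. If the opponent replies, the product of the three groups changes from $\alpha$ to some $\beta\ne\alpha$, and $(\alpha,\beta)$ is a neutral link. Lemma 4 completes the step.

Images are nonempty, so with $L=L_{|Q|}$ we win in a bounded number $g$ of turns. Let the rank be the least number of turns that guarantees a win, and let the critical index be the first choice of an optimal strategy. •

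The *rank* and the *critical segment* of a large piece are those of the tuple of values of its ladder.

### 4.2 Bases that do not count cyclically

**Proposition 2** *Every pair $(u,j)$ has a cover of size $k$ with $\log k=O(h/\log^{(g+2)}h)$.*

The idea is that a change inside a critical segment lowers a rank. This often leaves a piece of lower rank than all comparable pieces nearby, and that piece points the way to $v$.

**Proof:** Call a piece *terminal* if it is on level $j$ or is not large, and ignore the descendants of terminal pieces. A terminal piece contains at most $m_0$ positions, so it is enough to recover the terminal piece containing $v$.

A *$t$-piece* is a nonterminal piece inside $u$ with weight in $(\lambda^{t+1}w(u),\lambda^tw(u)]$. Distinct $t$-pieces are disjoint.

Fix a state $y$, and choose $v$ at random with probability proportional to its weight. Let $U_t$ be the first piece on the path from $u$ to $v$ that is terminal or has weight at most $\lambda^tw(u)$. Thus $U_t=u$ for $t\le0$, and $U_h$ is terminal. If $U_t$ is a $t$-piece, then $U_{t+1}$ is one of its children. Otherwise $U_{t+1}=U_t$.

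Define

$$d_0=0,\qquad d_1=\big\lceil(\log^{(g+2)}h)^2\big\rceil,\qquad d_{i+1}=\lceil\lambda^{-4d_i}\rceil\quad(1\le i\le g).$$

For large $n$ we have $d_i\le\sqrt{d_{i+1}}$ and $d_{g+1}\le\log h$.

Let $M_i(t)$ be the least rank under $y$ of a $t$-piece inside $U_{t-d_i}$, or $g+1$ if there is none. This is nonincreasing in $i$. For $0\le i\le g$, call the time $t$ *$i$-open* if $M_i(t)=M_{i+1}(t)\le g$. If $U_t$ is a $t$-piece, then $t$ is $i$-open for some $i$, by the pigeonhole principle.

At an $i$-open time, select by a fixed rule a $t$-piece of least rank inside $U_{t-d_i}$. Call $t$ an *$i$-success* if $v$ lies in its critical segment. Openness is determined by $U_{t-d_i}$, and success by $U_{t+1}$. Given $U_{t-d_i}$, an $i$-open time is a success with probability at least $p_i=\lambda^{d_i+1}/m_0$.

*Claim: Let $t$ be an $i$-success. Let $y'$ differ from $y$ only at $v$ and give $u$ another value. Then for $t-d_{i+1}\le t'\le t$, the piece $U_t$ is the unique $t$-piece of least rank under $y'$ inside $U_{t'}$.*

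*Proof:* The selected piece is $U_t$. The change alters the product of its ladder, so its rank falls below $M_i(t)$. The other $t$-pieces inside $U_{t'}$ keep their ranks, which are at least $M_{i+1}(t)=M_i(t)$. •

For each $i$, cut $\{0,\dots,h-1\}$ into *$i$-intervals* of length $d=d_{i+1}$, the last one possibly shorter. Call an interval *bad* if, after its first $d_i$ times, it has at least $\sqrt d$ successive $i$-open times without an $i$-success.

*Claim: Given the path up to the start of an $i$-interval, the interval is bad with probability at most $1/d$.*

*Proof:* There are at most $d$ times at which such a run may begin. From that time on, greedily pick $i$-open times more than $d_i$ apart. A run contains at least $\sqrt d/(d_i+1)$ of them. Whether $t$ is picked, and the outcomes at the times picked earlier, are determined by $U_{t-d_i}$. The probability is therefore at most $d\exp(-p_i\sqrt d/(d_i+1))$, which is at most $1/d$ for large $n$. •

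Let $S(y)$ be the set of $v$ for which, for some $i$, more than a fraction $2/d_{i+1}$ of the $i$-intervals are bad. Badness is determined by the path up to the end of the interval. Hence Chernoff's bound applies, and $S(y)$ has probability at most $(g+1)\exp(-h/(3\log^2h))\le h^{-3}$.

For $v\notin S(y)$, we describe the path as follows. For every $i$ and every $i$-interval, record the last $i$-success, if there is one. A decoder who knows $y'$ and $U_t$ finds $U_{t+1}$ by the first rule that applies:

1. If $U_t$ is not a $t$-piece, then $U_{t+1}=U_t$.
2. If $t$ precedes a recorded success $t^*$ in one of its intervals, the first claim identifies $U_{t^*}$, and hence $U_{t+1}$.
3. Otherwise, the index of the child is read from the description.

The third rule is used only at a time that is $i$-open for some $i$ and has no later $i$-success in its interval. An interval that is not bad has at most $d_i+\sqrt d+1$ such times. The bad $i$-intervals contain $O(h/d)$ times in all, and the records take $O((h/d)\log d)$ bits. The whole description thus has $\sum_iO(h/\sqrt{d_{i+1}})=O(h/\sqrt{d_1})$ bits. •

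Propositions 1 and 2 give the upper bound in case 2 of Theorem 1, with $j=g+3$.

### 4.3 Bases that count in neither way

We now assume also that $B$ does not count to two.

When the assignment is changed, the *signal* at a piece is the pair consisting of its old and new values. One signal *leads to* another if the second is obtained from the first by a sequence, possibly empty, of the steps

$$\begin{aligned}(a,b)&\mapsto(\gamma a,\gamma b), & (a,b)&\mapsto(c(a,\cdot),c(b,\cdot)),\\ (\alpha,\beta)&\mapsto(\gamma\alpha\gamma',\gamma\beta\gamma'), & (\alpha,\beta)&\mapsto(\alpha(s),\beta(s)).\end{aligned}$$

Here $a,b,s\in Q$, and $\gamma,\gamma',c$ are variable-free formulas. If a change is confined to a piece, its signal there leads to its signal at any piece containing it.

The *height* of a signal is the number of signals with unequal entries to which it leads. Heights are bounded by a constant, and only signals with equal entries have height 0. No step increases the height. If a signal leads to another of the same positive height, then the second leads back to the first.

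We write $y^\mu$ for the result of applying a change $\mu$ to $y$.

**Lemma 6** *There is a constant $\kappa$ for which the following is impossible. A piece $z$ contains disjoint pieces $v_1,\dots,v_\kappa$. Each $\mu_i$ is a change of $y$ inside $v_i$, whose signal at $v_i$ has height $\eta>0$. For all $i\ne i'$, the change from $y^{\mu_i}$ to $y^{\mu_i\mu_{i'}}$ has height $\eta$ at $z$.*

**Proof:** Contract each $v_i$ to a marked node, and descend in $z$, always toward the most marks. One step reduces the number of marks from $m$ to at least $(m-1)/r$. For large $\kappa$, the path can therefore be cut into as many segments as we like, each containing a mark. At most one segment contains the hole of $z$, so we keep a long run of segments that do not.

Among these, find $3(\nu+1)$ consecutive groups with the same idempotent value $\alpha$ under $y$, and divide them into triples. In each triple, pick a mark in the middle group. Its change gives the triple a value $\beta$ with $(\alpha,\beta)$ neutral. Two triples, with changes $\mu_i$ and $\mu_{i'}$, have the same $\beta$.

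Apply $\mu_{i'}$ to $y^{\mu_i}$. The signal at its own triple is $(\alpha,\beta)$. The signal at the stretch consisting of both triples and everything between them is $(\beta,\beta^2)$. The height is $\eta$ at $v_{i'}$ and at $z$, so both these signals have height $\eta$. Hence $\alpha\ne\beta$, and $(\beta,\beta^2)$ leads back to $(\alpha,\beta)$.

If the way back passes only through pairs of maps, then $\alpha=\gamma\beta\gamma'$ for some $\gamma,\gamma'$. This contradicts Lemma 4. Otherwise, the first pair of elements on the way has the form $(a,b)=(\gamma\beta(s),\gamma\beta^2(s))$. The remaining steps compose to a formula $c$ with two holes such that $\alpha=c(a,\cdot)$ and $\beta=c(b,\cdot)$. In particular $a\ne b$, and $B$ counts to two. •

**Proposition 3** *Every pair $(u,j)$ has a cover of size $k$ with $\log k=O(\log^3h)$.*

By Lemma 6, a typical change makes many other changes lose height along its path. The decoder follows these losses. It can be led astray by losses that were already present in $y$, but we show that this can happen repeatedly only to a light set of changes.

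**Proof:** A *move* of a state $y$ consists of a position $v$ and a new value for it. It has weight $w(v)$. All moves together weigh at most $\nu\,w(u)$.

Let $\tau=h^{-5}$ and $T=\lceil\log\tau/\log\lambda\rceil=O(\log h)$. We use two families of *boundary* levels, namely $j,\,j-2T,\,j-4T,\dots$ and $j-T,\,j-3T,\dots$, going no higher than $u$. The levels between two successive boundaries of one family form a *window*, and its top $T$ levels are its *upper half*. Apart from the first $T$ and the last $T$ steps, every step on the path from $u$ to a position starts in the upper half of some window.

Fix one family. At each boundary, a move will have a *class* $(\eta,s)$, where $\eta$ is the height of its signal there. The class depends only on the move and on the state within its piece on that boundary. At the lowest boundary, $s=0$. We define the classes upward, for all states at once, and disregard moves once their height is 0.

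Consider a window and a class $(\eta,s)$ at its bottom. For a piece $z$ in the window, its *loss* under a state is the total weight of the moves of this class in $z$ whose height first falls below $\eta$ at $z$. Its *score* is the largest sum of losses along a path from $z$ down to the bottom of the window. Both depend only on the state within $z$.

A move $\mu$ of $y$ in this class is of one of three kinds.

- It is *lost* if its height at the top of the window is some $\eta'<\eta$. Its class there is $(\eta',0)$.
- It is *hidden* if it is not lost and the following happens at some piece $z$ on its path, in the upper half, with $w(z)\ge1/\tau$: the child of $z$ containing $\mu$ is not the unique child of highest score under $y^\mu$. Its class at the top is $(\eta,s+1)$.
- Otherwise, it keeps its class.

*Claim: There is a constant $C$ such that, for each window and each class, the hidden moves weigh at most $CT$ times the sum of $\tau w(u)$ and the weight of the lost moves.*

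*Proof:* Fix $z$ as above and a child $z'$. Let $A$ be the set of moves of the class in $z'$ that are hidden because of $z$, and let $e$ be the score of $z$ under $y$. A move $\mu\in A$ leaves the other children of $z$ unchanged. Hence the score of $z'$ under $y^\mu$ is at most $e$.

Say that $\mu\in A$ *excludes* $\mu'\in A$ if they lie in the same bottom piece of the window, or if $\mu'$, applied to $y^\mu$, has height less than $\eta$ at $z'$. A bottom piece inside $z$ has weight at most $\max(1,\lambda^Tw(z))\le\tau w(z)$. So the moves excluded for the first reason weigh at most $\nu\tau w(z)$.

A move $\mu'$ in another bottom piece has the same class under $y^\mu$ as under $y$. It also has the same signals at pieces not containing $\mu$, and under $y$ it is not lost. If it is excluded, its height therefore falls at a piece on the path of $\mu$. Such moves weigh at most the score of $z'$ under $y^\mu$, and so at most $e$.

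If $A$ weighed more than $\kappa^2(e+\nu\tau w(z))$, then among $\kappa$ moves drawn independently by weight, with positive probability none would exclude another. This contradicts Lemma 6.

Finally, the scores under $y$ of the pieces on one level sum to at most the weight of the lost moves. Summing over $z'$, over $z$ and over the $T$ levels proves the claim. •

Fix $y$ and $\eta$, and let $W_s$ be the weight of the moves that have class $(\eta,s)$ at some boundary. A move leaves a class at most once. Over all windows, the moves hidden from this class weigh $W_{s+1}$, and those lost from it weigh at most $W_s-W_{s+1}$. With $E=Ch\tau w(u)$, the claim gives

$$W_{s+1}\le CT(W_s-W_{s+1})+E,\qquad\text{that is,}\qquad W_{s+1}-E\le\frac{CT}{CT+1}(W_s-E).$$

Since $W_0\le\nu w(u)$, there is an $s^*=O(\log^2h)$, independent of $y$, with $W_{s^*}=O(h^{-4})\,w(u)$. Let $S(y)$ consist of the positions of the moves that reach some class $(\eta,s^*)$ in either family. Its weight is at most $w(u)/h^3$ for large $n$.

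Now let $\mu$ be a move at $v\notin S(y)$ that changes the value of $u$. Its height is positive throughout, and its class changes $O(s^*)$ times in each family. We describe $v$ by listing:

- the two initial classes;
- each window in which the class changes, the new class, and the path through that window;
- the first $T$ and the last $T$ steps of the path;
- the index of $v$ within the first piece of weight less than $1/\tau$ on the path, if there is one.

This takes $O(s^*\log h)=O(\log^3h)$ bits. At every remaining step the decoder knows the class of $\mu$, and the path goes to the child of highest score under $y^\mu$. •

Propositions 1 and 3 give case 3 of Theorem 1.

## 5 Lower Bounds

We use the following special case of [6, Theorem 2]. Two inputs are *neighbors* if they differ in one bit.

**Lemma 7** *(Gu, Li and Xu) Let a Boolean function be 0 on a nonempty set $A_0$ and 1 on a nonempty set $A_1$. Suppose that each input in $A_0$ has at least $d$ neighbors in $A_1$, and each input in $A_1$ has at least $k$ neighbors in $A_0$, where $d\ge k\ge1$. Then the function needs $\Omega(d\log(1+k))$ noisy queries.*

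### 5.1 The two kinds of counting

Suppose that $B$ counts cyclically by means of $(\alpha,\beta)$. Then $\beta$ has a cycle of length $\ell\ge2$, and $\alpha$ fixes its points. Let $s$ be one of them.

Apply a chain of $m=\Theta(n)$ copies of the link to $s$, and let a bit $x_i$ choose between the two settings of the $i$th copy. Variables on which the settings agree are made constants. A query to any other variable is then simulated by one query to $x_i$.

The output is $\beta^{|x|}(s)$. Any nonconstant Boolean function on the cycle takes different values at two consecutive Hamming weights within $\ell$ of $m/2$. Lemma 7 applied to these two slices gives $\Omega(n\log n)$, which proves case 1.

Suppose next that $B$ counts to two. Apply $K$ copies of $c$ in a chain to $s$, followed by $\gamma$. On inputs from $\{a,b\}^K$, this gate outputs $a$ if exactly one input is $b$, and outputs $b$ if exactly two are.

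Let $K=\lceil\log n\rceil$ and $H=\lfloor\log n/\log K\rfloor$. Build a tree of such gates of depth $H$, with fan-in $\lfloor n/K^{H-1}\rfloor$ at the root and $K$ elsewhere. It has between $n/2$ and $n$ leaves. Consider the inputs on which every gate receives one or two $b$'s. Let $A_0$ be those with output $a$, and $A_1$ those with output $b$.

In an input from $A_0$, at least $(1-1/K)^Hn/2=\Omega(n)$ leaves are joined to the root by a path of $a$'s. Flipping one of them gives an input in $A_1$. In an input from $A_1$, exactly $2^H$ leaves are joined to the root by a path of $b$'s, and flipping one gives an input in $A_0$. Lemma 7 gives $\Omega(nH)=\Omega(n\log n/\log\log n)$. This completes the proof of Theorem 1. •

### 5.2 Proof of Theorem 2

Let $V=j+1$ and $Q=\{0,\dots,V+1\}$. The gates are the truncated sum $\min(a+b,V+1)$ and the decrement $\max(a-1,0)$. A monotone map on a finite ordered set has no cycle of length greater than 1, so this basis does not count cyclically. It counts to two, with $a=s=0$ and $b=1$.

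Put

$$K=200V\lceil\log^{(V)}n\rceil,\qquad D_0=0,\qquad D_i=\frac{K^{D_{i-1}+1}}{200V}\quad(1\le i\le V).$$

Then $D_V\ge\log n$. Let $H$ be the largest integer with $(V+1)K^H\le n$, and take the complete $K$-ary tree of depth $H$. Each leaf is the sum of $V$ bits. Each internal node adds its children and one *spare* bit, and then decrements.

**The random input.** Each internal node $u$ independently draws a uniform path $O_u$ from $u$ down to a leaf. We process the nodes from the bottom up, accepting some of these paths. The *load* of a node is the number of paths accepted so far that start strictly above it and pass through it.

When $u$ is processed, a path from $u$ is *legal* if, for each $i=1,\dots,V$, none of its first $D_i$ nodes below $u$ has load $i$ or more. If $O_u$ is legal, we accept it and set the spare bit of $u$ to 0. Otherwise we set the spare bit to 1. Since $D_V\ge H$, no load exceeds $V$.

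At the end, a leaf of load $e$ has exactly its first $e$ bits set to 1. Call this input $Y$. By induction, the value of each node equals its load, and the root has value 0.

*Claim: When $u$ is processed, at most a fraction $1/100$ of the paths from $u$ are illegal.*

*Proof:* A node of load at least $i$ lies on an accepted path that starts more than $D_{i-1}$ levels above it, namely the path that raised its load to $i$. Among the descendants of $u$ on any one level, paths starting $t$ levels higher cover at most a fraction $K^{-t}$. So at most a fraction $2K^{-D_{i-1}-1}$ have load at least $i$. The illegal fraction is at most $\sum_i2D_iK^{-D_{i-1}-1}=1/100$. •

Draw one more independent uniform path $P$ from the root, and add 1 to the loads along it, including that of the root. Let $X$ be the resulting record of loads and spare bits. By the same count, with probability at least $0.99$ no load exceeds $V$. In that case we call $X$ *valid*. It is then an input that is a neighbor of $Y$ and gives the root the value 1.

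*Claim: With probability at least $0.3$, the path $P$ has conditional probability at most $2^{-H/5}$ given $X$.*

*Proof:* Fix $t<H$. Let $u$ be the node of $P$ at depth $t$, and let $P_u$ be the rest of $P$. Consider the event that $P_u$ and $O_u$ are both legal for $u$, that their first steps differ, and that no path drawn by a proper ancestor of $u$ passes through $u$. It has probability at least $0.98-3/K\ge0.9$.

Exchanging $P_u$ and $O_u$ is a measure-preserving involution of this event. It changes no decision to accept a path, so it preserves $X$ and $u$. It does change the next step of $P$. Thus any rule that predicts this step from $X$ and $u$ errs with probability at least $0.45$.

Use the rule that predicts the most likely step. It makes at most $H$ errors along $P$, and at least $0.45H$ in expectation. With probability at least $0.3$, it therefore makes at least $H/5$ errors. At each error, the actual step has conditional probability at most $1/2$. •

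Form the bipartite graph of the possible pairs $(Y,X)$ with $X$ valid. Repeatedly delete any $Y$ with fewer than $K^H/10$ remaining neighbors, and any $X$ with fewer than $2^{H/5}/10$.

Since $P$ is uniform given $Y$, deletions of the first kind remove pairs of total probability at most $0.1$. Among the pairs satisfying the last claim, deletions of the second kind remove probability at most $0.1$. The valid pairs satisfying that claim have probability at least $0.29$, so some pair remains.

Lemma 7 now gives the lower bound

$$\Omega(K^HH)=\Omega\!\left(\frac{n\log n}{K\log K}\right)=\Omega\!\left(\frac{n\log n}{\log^{(j)}n}\right).$$

By Theorem 1, the cost of each basis of the second class is of lower order than this bound once $j$ is large enough. So there are infinitely many growth rates. •

## 6 The Corollaries

**Proof of Corollary 1:** A gate that is not unate yields the link (identity, negation), so the basis counts cyclically.

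If all gates are unate, a formula with one hole is nondecreasing in the hole for all settings, or nonincreasing for all settings. In a neutral link, either $\alpha$ and $\beta$ are constant, or $\alpha$ is the identity and $\beta$ is not negation. In both cases $\beta^2=\beta$, which rules out both kinds of counting. •

**Proof of Corollary 2:** Take the minimal deterministic bottom-up automaton for the language. The *sort* of a partly unknown tree is the set of states that its root can reach. Let $Q$ consist of the pairs $(\sigma,q)$, where $\sigma$ is a sort and $q\in\sigma$, together with an element $\bot$.

For each letter and each tuple of sorts, introduce a gate that applies the transition to arguments of those sorts and labels the result with the resulting sort. On all other arguments it outputs $\bot$. Every partly unknown tree is a formula over this basis, so the upper bounds carry over.

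For the lower bounds, note that $\bot$ is absorbing. It therefore lies on no cycle of length at least 2, and it cannot be $a$ or $b$ in the definition of counting to two. So the formulas of Section 5.1 never produce $\bot$ on the inputs used there, and the two values of each variable have the same sort.

Replace each variable by a fixed tree of that sort, with two settings that reach the two states, and each constant by a tree that reaches its state. This multiplies the number of bits by at most a constant. Two distinct outputs have the same sort, and hence distinct states. By minimality, a fixed context accepts one of these states and rejects the other. The reductions of Section 5.1 now apply to the language. •

## 7 Further Directions

Theorem 1 says exactly when the blowup is $\Theta(\log n)$, but it does not give the exact growth in the other two classes. In the third class, we do not know whether the factor $(\log\log n)^3$ can always be removed. In the second, the examples of Theorem 2 suggest that the cost might always be $\Theta(n\log n/\log^{(j)}n)$, with $j$ measuring how far the basis can count.

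Our results concern the hardest formulas over a basis, and a particular formula may be much easier. Proposition 1 applies to individual formulas, so covers may help to characterize those as well. Finally, we have counted only queries, and our constants come from Ramsey's theorem. Useful bounds for gates whose fan-in or alphabet grows with $n$ will need further ideas.
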